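# Adaptive Randomized Coordinate Descent with Arbitrary Off-Support Penalties: The Worst-Case Orthogonality Exponent Is 1/8

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive randomized coordinate descent for the weighted lasso changes both the sampling probabilities and the penalty weights online. Without forgetting and with a nonsingular limit covariance, it is known to converge if the probabilities are bounded from below and all weights are $o(t)$. We study when the last condition can be confined to the support of the solution, the other weights being arbitrary. Let $\epsilon$ be the spectral distance from the normalized covariance to the identity, and let the $N$ probabilities be at least $\delta/N$, for fixed $0<\delta<1$. If $\epsilon\le c_\delta N^{-1/8}/\log^2N$, every such adaptation rule converges in mean square. Conversely, for a fixed number of steps per sample and large $N$, we construct noiseless data with $\epsilon=O(N^{-1/8})$ and a rule that never penalizes the support, yet diverges exponentially with probability one. Uniform probabilities need no orthogonality. They tolerate relative perturbations smaller than $\kappa^{-1/2}$, where $\kappa$ is the normalized condition number, and an example with three coefficients shows that this order is optimal for a fixed number of steps per sample. The divergent rules are designed for the purpose and differ from the matching pursuit rule proposed for the algorithm.**

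***Index Terms*—coordinate descent, adaptive sampling, reweighted lasso, stability, lower bounds**

## I. Introduction

A good sparse estimator should penalize the zero coefficients heavily and leave the others alone. Since the support is unknown, the penalties are revised as the estimate evolves, both in batch methods [2] and in adaptive filters [3]. If the minimization uses randomized coordinate descent (CD) [4], it is also natural to revise the probabilities with which the coordinates are drawn [5], [6].

The adaptive randomized coordinate descent (ARCD) of Onose and Dumitrescu [1] does both. Their convergence result [1, Th. 2] allows any probabilities that stay above a positive floor, but requires every penalty weight to become negligible with respect to the least-squares (LS) term. On the support, this requirement removes bias. Off the support, it excludes the strong penalties that reweighting is meant to produce. Their greedy algorithm, which forces coefficients to zero, is also left without a complete convergence proof.

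One would expect the requirement to be superfluous off the support, since there a penalty can only move the updated coefficient towards its true value. In this paper we show that this expectation is false, and we find how far the theorem can be extended. With a floor of order $1/N$, the requirement can be dropped if the normalized covariance is within about $N^{-1/8}$ of the identity. In the worst case over data and adaptation rules, this threshold is exact up to a factor $\log^2N$. We also give a condition on the probabilities under which any nonsingular covariance is allowed, and a conditional convergence result for the greedy algorithm. Like the analysis in [1], ours assumes no forgetting.

The closest classical result concerns chaotic relaxation. Chazan and Miranker [7] proved convergence for arbitrary update orders when the entrywise absolute value of the Jacobi matrix has spectral radius below one. Their maximum-norm argument also tolerates shrinkage, but in terms of the spectral norm alone it requires a distance below $N^{-1/2}$ from the identity. Spectral-norm estimates for sweeps that visit each coordinate once rely on triangular truncation [8], [9]. In our setting a coordinate may be visited many times while another waits.

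For a fixed regularizer, randomized CD is analyzed in [4], [5], [10], and sampling adapted to the sparsity pattern in [11]. Failure examples for a different, batch reweighting method are given in [12]. We borrow two tools: the dyadic argument of Rademacher and Menshov [13], and the Lyapunov function of [4], [10]. To our knowledge, the threshold and both examples are new.

Section II describes the model. Section III states the results and Section IV builds the divergent examples. The proofs are in the appendices.

## II. Problem formulation

The data are a fixed sequence of inputs $\alpha^{(t)}\in\mathbb R^N$ and outputs $\beta^{(t)}$, accumulated in

$$\Phi^{(t)}=\sum_{\tau\le t}\alpha^{(\tau)}\alpha^{(\tau)T},\qquad \psi^{(t)}=\sum_{\tau\le t}\beta^{(\tau)}\alpha^{(\tau)}.$$

As in [1], we assume throughout that

$$\Phi^{(t)}/t\to\Phi^\infty\succ0,\qquad \psi^{(t)}/t\to\Phi^\infty x^*. \tag{1}$$

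The support of $x^*$ is denoted $\mathcal S$.

ARCD starts from $x=0$. At instant $t$ it draws $R$ indices independently, with probabilities $\pi_i^{(t)}$. For each drawn index $i$ in turn, it performs the step

$$\rho_i=\psi_i^{(t)}-\sum_{j\ne i}\phi_{ij}^{(t)}x_j,\qquad x_i\leftarrow \operatorname{sgn}(\rho_i)\frac{\{|\rho_i|-\gamma_i^{(t)}\}_+}{\phi_{ii}^{(t)}}. \tag{2}$$

The step is skipped if $\phi_{ii}^{(t)}=0$. The estimate at the end of the instant is $x^{(t)}$.

A *rule* chooses the probabilities and the weights $\gamma_i^{(t)}\in[0,\infty]$ as functions of the data and of the draws at earlier instants. An infinite weight sets the drawn coefficient to zero, as does any weight of at least $|\rho_i|$. Expectations are taken over the draws.

We call the weights *admissible* if there is a deterministic sequence $g_t=o(t)$ such that

$$\gamma_i^{(t)}\le g_t\quad\text{for all } i\in\mathcal S. \tag{3}$$

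Nothing is required outside $\mathcal S$.

Let $D$ be the diagonal part of $\Phi^\infty$. We define

$$G=D^{-1/2}\Phi^\infty D^{-1/2},\qquad B=I-G,\qquad \epsilon=\|B\|,$$

and denote by $\kappa$ the condition number of $G$. Norms without a subscript are Euclidean or spectral.

## III. ARCD with arbitrary off-support weights

### A. Probabilities bounded from below

*Theorem 1:* There is an absolute constant $c>0$ with the following property. If the weights are admissible, $\pi_i^{(t)}\ge\check\pi>0$ for all $i,t$, and

$$\epsilon\le\frac{c\,\check\pi^{1/8}}{\log^2(2/\check\pi)}, \tag{4}$$

then $E\|x^{(t)}-x^*\|^2\to0$. ■

The floor recommended in [1] is $\check\pi=0.7/N$. For every floor of this form, the exponent in (4) is the best possible.

*Theorem 2:* Fix $R\ge1$ and $0<\delta<1$. For all sufficiently large $N$, there are periodic noiseless data satisfying (1), with $|\mathcal S|=2$ and

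$$\epsilon\le29\left(\frac{R}{(1-\delta)N}\right)^{1/8}, \tag{5}$$

and a rule with $\pi_i^{(t)}\ge\delta/N$ and zero weights on $\mathcal S$, such that

$$\liminf_{t\to\infty}\frac1t\log\|x^{(t)}-x^*\|>0\quad\text{with probability one.}\qquad■$$

Thus divergence is possible even when $\kappa$ is arbitrarily close to one and 99% of the probability mass is spread uniformly.

### B. Nearly constant probabilities

Orthogonality is unnecessary if the probabilities vary little and the zero coefficients share the smallest one.

*Theorem 3:* Let $\bar\pi_i>0$ be fixed probabilities such that $\bar\pi_i=\min_j\bar\pi_j$ for every $i\notin\mathcal S$. Assume that the weights are admissible and that, from some fixed time on,

$$|\pi_i^{(t)}/\bar\pi_i-1|\le\eta<\kappa^{-1/2}\quad\text{for all } i. \tag{6}$$

Then $E\|x^{(t)}-x^*\|^2\to0$. ■

In particular, uniform sampling converges for all data satisfying (1) and all admissible weights. For fixed $R$, the order of the tolerance (6) cannot be improved.

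*Theorem 4:* There is an absolute constant $C$ with the following property. For every $R\ge1$ and $0<\eta<1$, there are periodic noiseless data satisfying (1), with $N=3$ and $\kappa\le CR^2/\eta^2$, and a deterministic periodic rule with $|3\pi_i^{(t)}-1|\le\eta$ and zero weights on $\mathcal S$, such that $\|Ex^{(t)}-x^*\|$ grows exponentially. ■

### C. The greedy algorithm

The algorithm ARCD-G [1, Sec. III-F] selects, from past information, an active set $\mathcal A^{(t)}$ and a candidate set $\mathcal C^{(t)}\supseteq\mathcal A^{(t)}$ with at most $\Delta$ further indices. The coefficients outside $\mathcal C^{(t)}$ are set to zero. A drawn index in $\mathcal C^{(t)}$ receives the step (2) with zero weight. If this index is active, the sum in (2) is restricted to $\mathcal A^{(t)}$.

*Corollary 1:* Assume that $\pi_i^{(t)}\ge\check\pi>0$ and

$$\epsilon\le\frac{c\,\check\pi^{1/8}}{\log(2/\check\pi)\,[\log(2/\check\pi)+\sqrt\Delta\,]}, \tag{7}$$

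where $c>0$ is an absolute constant. Fix $t_0$ and let $\mathcal G$ be the event that $\mathcal S\subseteq\mathcal A^{(t)}$ for all $t\ge t_0$. Then ARCD-G satisfies $E\{\|x^{(t)}-x^*\|^2\,1_{\mathcal G}\}\to0$. ■

The two sets may keep changing forever. The corollary does not assert that $\mathcal G$ occurs.

### D. Scope of the results

Theorems 2 and 4 limit what can be proved at the level of generality of [1, Th. 2], where the adaptation rule is unspecified. They do not show that the particular matching pursuit rule of [1] diverges. That rule aims at probabilities of the kind considered in Theorem 3, although we do not prove that it attains (6).

Theorem 2 is asymptotic and needs very large $N$, whereas Theorem 4 exhibits divergence already for $N=3$. The inputs in both examples are general regressors, without the shift structure of an FIR filter.

## IV. Divergent examples

### A. A nearly orthogonal example

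*Data.* Let $m$ be the largest power of four such that $64Rm^2\le(1-\delta)N$, and put $a=6m^{-1/4}$. Let $U$ be the $m\times m$ Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^T-I$. It is symmetric and orthogonal, its entries are $\pm m^{-1/2}$, and $U\mathbf 1=\mathbf 1$.

Partition the error as $x-x^*=(p,q,v,f,w)$, where $p,q$ are scalars, $v,f\in\mathbb R^m$, and $w$ holds the remaining entries. We use the same letters for the corresponding coordinates. The vector $x^*$ equals $-1$ in its first two positions and zero elsewhere. So, initially, $p=q=1$ and the other errors are zero.

We take $\beta^{(t)}=\alpha^{(t)T}x^*$. The inputs have period $N$, and $\alpha^{(t)T}(x-x^*)$ runs in order through the linear forms

$$p-aq,\qquad q,\qquad v_j-\frac{ap}{\sqrt m},\qquad f_i-a(Uv)_i,\qquad w_l, \tag{8}$$

for all $j,i,l$.

*Probabilities.* Before instant $mN$ the probabilities are uniform. Afterwards they follow a repeated schedule.

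- A *visit* to a target coordinate uses the probability $1-\delta+\delta/N$ for the target and $\delta/N$ for the others. It ends with the first instant in which the target is drawn.
- *Stage* $j$ consists of visits to $f_1,\dots,f_m$ and then to $v_j$.
- A *round* consists of stages $1,\dots,m$.
- A *cycle* consists of $h=\lceil\log^2m\rceil$ rounds. The last round is extended by a visit to $p$ and then one to $q$.

A draw other than the target is called *stray*. A stray draw of an entry of $v$ or $f$ is a *fault*.

*Weights.* The weights of $p$ and $q$ are always zero. All other weights are infinite, with two exceptions in stage $j$.

- During the visits to $f_1,\dots,f_m$, each $f_i$ with $U_{ij}>0$ has zero weight.
- During the visit to $v_j$, this coordinate has zero weight if no fault occurred in the earlier instants of the stage.

Informally, passing from $v$ to $f$ and back costs a factor $a^2$. The weights retain only the terms that add coherently in $v_j$, which gains a factor of order $\sqrt m$. Refreshing all of $v$ takes about $m^2$ steps, and must be finished before stray draws erase it, which takes about $N$ steps. The relations $a^2\sqrt m\asymp1$ and $m^2\asymp N$ give $a\asymp N^{-1/8}$.

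### B. An example with three coefficients

Let $x^*=(-1,-1,0)^T$ and $x-x^*=(p,q,y)^T$. Put $X=p+q$ and $W=p-q$. The data are noiseless and have period three, with $\alpha^{(t)T}(x-x^*)$ running through

$$W-y,\qquad y-\mu X,\qquad \mu X. \tag{9}$$

Here $\mu=c'\eta/R$, and $c'>0$ is a small absolute constant.

The rule alternates between phases with $\sigma=1$ and $\sigma=-1$, each lasting 50 instants. A phase with $\sigma=1$ begins at $t=2$. The probabilities are $(1+\sigma\eta,\,1-\sigma\eta,\,1)/3$. The first two weights are zero. The third is zero when $\sigma=1$ and infinite when $\sigma=-1$.

## V. Conclusions

Under (1), adaptive probabilities above a floor are safe when all penalties become negligible, and arbitrary off-support penalties are safe when the probabilities are uniform. Combining the two freedoms can destroy convergence. With a floor $\delta/N$ and fixed $R$, the largest deviation from orthogonality that guarantees convergence for every rule with admissible weights lies between constant multiples of $N^{-1/8}/\log^2N$ and $N^{-1/8}$. Beyond it, a convergence proof must use further properties of the data or of the rule. The logarithmic gap remains open.

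## Appendix A. Proofs of convergence

Put $e=D^{1/2}(x-x^*)$. By (1), an unpenalized step replaces $e_i$ with $(Be)_i$, up to an error $o(1)(1+\|e\|)$. If $i\in\mathcal S$, thresholding adds an error $o(1)$, by (3). If $i\notin\mathcal S$, then $x_i^*=0$ and thresholding multiplies the new $e_i$ by a number in $[0,1]$. For large $t$, every step therefore has the form

$$e_i\leftarrow\theta(Be)_i+\xi,\qquad 0\le\theta\le1,\qquad|\xi|\le\omega_t(1+\|e\|), \tag{10}$$

where $\theta=1$ on $\mathcal S$ and $\omega_t\to0$ is deterministic. Let $e(k)$ be the error after the $k$-th draw, counting across instants.

*Lemma 1:* Fix an integer $n\ge1$, a norm $|\cdot|$ and $0<c_0<1$. Let $\hat e(k+n)$ be obtained from $e(k)$ by performing the next $n$ steps with the same indices and factors $\theta$, but with $\xi=0$. If

$$E|\hat e(k+n)|^2\le c_0^2\,E|e(k)|^2$$

for all large $k$, then $E|e(k)|^2\to0$.

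*Proof.* The linear parts of the steps (10) are uniformly bounded. Hence

$$|e(k+n)-\hat e(k+n)|\le\omega_k'(1+|e(k)|),$$

with deterministic $\omega_k'\to0$. The numbers $\chi_k=(E|e(k)|^2)^{1/2}$ are finite, and Minkowski's inequality gives $\chi_{k+n}\le(c_0+\omega_k')\chi_k+\omega_k'$. Thus $\chi_k\to0$. ■

For a finite sequence of vectors $z(k)\in\mathbb R^N$, define the seminorm

$$\mathcal M(z)=\Big(\sum_i\max_k\,(Bz(k))_i^2\Big)^{1/2}.$$

Part (b) of the next lemma is the Rademacher–Menshov argument.

*Lemma 2:* Let $T$ be a power of two, $\Lambda=1+\log_2T$ and $b\in\mathbb R^N$. Consider a sequence $z$ with at most $T$ terms.

(a) If each $z(k)$ has at most $s$ nonzero entries and $|z_j(k)|\le|b_j|$, then $\mathcal M(z)\le\sqrt s\,\epsilon\|b\|$.

(b) If $z(k)$ equals $b$ on a set $\mathcal E_k$ and zero elsewhere, and these sets increase or decrease with $k$, then $\mathcal M(z)\le\Lambda\epsilon\|b\|$.

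*Proof.* (a) By Cauchy–Schwarz, $(Bz(k))_i^2\le s\sum_jB_{ij}^2b_j^2$. Sum over $i$, noting that the columns of $B$ have norm at most $\epsilon$.

(b) We may assume that there are $T$ increasing sets. Put $z(0)=0$. For a dyadic interval $J\subseteq\{1,\dots,T\}$, let $b^J=\sum_{k\in J}(z(k)-z(k-1))$. For each of the $\Lambda$ dyadic lengths, the vectors $b^J$ have disjoint supports. Hence $\sum_J\|b^J\|^2\le\Lambda\|b\|^2$. Every $z(k)$ is a sum of at most $\Lambda$ of these vectors, so

$$\mathcal M(z)^2\le\Lambda\sum_J\|Bb^J\|^2\le\Lambda^2\epsilon^2\|b\|^2.\qquad■$$

The main estimate is deterministic. The sets $\mathcal O_k$ in it are needed only for the greedy algorithm.

*Proposition 1:* Let $T\ge4$ be a power of four, $\Lambda=1+\log_2T$ and $K=9\Lambda+2\sqrt\Delta$. Starting from $\hat e(0)$, perform $T$ operations, the $k$-th of which replaces entry $i_k$ with

$$y_k=\theta_k\sum_{j\notin\mathcal O_k}B_{i_kj}\,\hat e_j(k-1),\qquad|\theta_k|\le1,\quad|\mathcal O_k|\le\Delta.$$

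If

$$K\Lambda T^{1/8}\epsilon\le\tfrac12, \tag{11}$$

then, for every choice of indices, factors and sets,

$$\sum_i\max_{k:\,i_k=i}y_k^2\le\tfrac1{36}\|\hat e(0)\|^2. \tag{12}$$

Empty maxima are taken to be zero.

*Proof.* We group the written values by how long they survive, and estimate each group in two norms.

*i) Norms.* For a power of two $\tau\le T$, divide $\{1,\dots,T\}$ into consecutive blocks $J$ of length $\tau$. For $u\in\mathbb R^T$ put

$$\|u\|_\tau^2=\sum_J\sum_i\max_{k\in J:\,i_k=i}u_k^2.$$

We use the same notation for the induced operator norms. The left side of (12) is $\|y\|_T^2$. For $\tau\le\tau'$,

$$\|u\|_{\tau'}\le\|u\|_\tau\le\sqrt{\tau'/\tau}\,\|u\|_{\tau'}. \tag{13}$$

*ii) Decomposition by lifetime.* Let $l^+$ be the first operation after $l$ on coordinate $i_l$, or $T$ if there is none. The value $y_l$ is present in $\hat e(k-1)$ exactly when $l<k\le l^+$. For a power of two $\ell\le T$, say that $l$ has class $\ell$ if $\ell/2<l^+-l\le\ell$. There are $\Lambda$ classes.

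Fix $\ell$ and $u\in\mathbb R^T$. Put $z_j(k)=u_l$ if some $l$ of class $\ell$ satisfies $i_l=j$ and $l<k\le l^+$. Otherwise put $z_j(k)=0$. Define a linear operator by

$$(M_\ell u)_k=\theta_k\sum_{j\notin\mathcal O_k}B_{i_kj}z_j(k).$$

Then

$$y=g+\sum_\ell M_\ell y, \tag{14}$$

where $g_k$ is the contribution of the initial entries not yet overwritten. The sets of such entries decrease with $k$. Applying Lemma 2(b) to the full sum and Lemma 2(a) to the omitted terms gives

$$\|g\|_T\le(\Lambda+\sqrt\Delta)\epsilon\|\hat e(0)\|\le\tfrac12K\epsilon\|\hat e(0)\|. \tag{15}$$

*iii) Two bounds for each class.* Only indices $l\in[k-\ell,k-1]$ contribute to $z(k)$, so this vector has at most $\ell$ nonzero entries. Lemma 2(a), with $b_j=\max_{l:\,i_l=j}|u_l|$, yields

$$\|M_\ell\|_T\le\epsilon\sqrt\ell. \tag{16}$$

Next consider a block $J$ of length $\ell$. Let $b_j^J$ be the maximum of $|u_l|$ over the indices with $i_l=j$ that lie in $J$ or in the preceding block. Then $|z_j(k)|\le b_j^J$ for $k\in J$, and $\sum_J\|b^J\|^2\le2\|u\|_\ell^2$.

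For a given coordinate, the intervals $(l,l^+]$ of class $\ell$ are disjoint and longer than $\ell/2$. So at most three of them meet $J$. Each has indicator $1_{k>l}-1_{k>l^+}$. On $J$, the sequence $z$ is therefore a signed sum of six sequences of the type in Lemma 2(b), all bounded entrywise by $b^J$.

Treating the omitted terms by Lemma 2(a), we find that $J$ contributes at most $(6\Lambda+\sqrt\Delta)^2\epsilon^2\|b^J\|^2$ to $\|M_\ell u\|_\ell^2$. Hence $\|M_\ell\|_\ell\le K\epsilon$. By (13),

$$\|M_\ell\|_\tau\le K\epsilon\max(\ell/\tau,\tau/\ell)^{1/2}. \tag{17}$$

*iv) Combining the scales $\sqrt T$ and $T$.* If $\ell\le\sqrt T$, use (17) at $\tau=\sqrt T$ together with (16). If $\ell>\sqrt T$, use (17) at both scales. In either case $\ell$ cancels, and

$$\|M_\ell\|_{\sqrt T}\,\|M_\ell\|_T\le K^2\epsilon^2T^{1/4}. \tag{18}$$

Put $[u]=(\|u\|_{\sqrt T}\|u\|_T)^{1/2}$. Relations (13) and (18) give

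$$\|u\|_T\le[u]\le T^{1/8}\|u\|_T,\qquad[M_\ell u]\le K\epsilon T^{1/8}[u].$$

Consequently, for any $r$ classes,

$$\|M_{\ell_1}\cdots M_{\ell_r}g\|_T\le(K\epsilon T^{1/8})^r\,T^{1/8}\|g\|_T.$$

The operators $M_\ell$ are strictly lower triangular, so (14) expands into a finite sum of such products. There are $\Lambda^r$ products of length $r$. The triangle inequality for $\|\cdot\|_T$, with (11) and (15), gives

$$\|y\|_T\le2T^{1/8}\|g\|_T\le\frac{\|\hat e(0)\|}{2\Lambda}\le\frac{\|\hat e(0)\|}6.\qquad■$$

The proposition also holds for fewer than $T$ operations, since the sequence can be extended arbitrarily.

*Proof of Theorem 1.* Let $n=\lceil2/\check\pi\rceil$, and let $T$ be the smallest power of four with $T\ge7/\check\pi$. For small enough $c$, condition (4) implies (11) with $\Delta=0$.

Apply Proposition 1 to the $n$ unperturbed steps in Lemma 1. The coordinates that are drawn contribute at most $\|e(k)\|^2/36$ to $\|\hat e(k+n)\|^2$. The others keep their values. Given the first $k$ draws, a coordinate is missed with probability at most $(1-\check\pi)^n\le\exp(-2)$. Therefore

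$$E\|\hat e(k+n)\|^2\le\big(\exp(-2)+\tfrac1{36}\big)E\|e(k)\|^2\le\tfrac14E\|e(k)\|^2,$$

and Lemma 1 applies. ■

*Proof of Corollary 1.* Keep the same $n$ and $T$. Now (7) implies (11). Suppose that $\mathcal S\subseteq\mathcal A^{(t)}$ during $n$ consecutive draws.

An active step omits at most $\Delta$ coordinates, all outside $\mathcal S$. It thus has the form (10) with those terms removed from $(Be)_i$. A draw outside $\mathcal C^{(t)}$ is an operation with $\theta=\xi=0$, and so is the zeroing of a nonzero entry that leaves the candidate set. There are at most $N+n$ such zeroings. The total number of operations is at most $2n+N\le7/\check\pi\le T$, so Proposition 1 applies.

Let $\mathcal G_k$ be the event that the inclusion holds from $t_0$ through the instant containing draw $k$. These events decrease, contain $\mathcal G$, and are determined by the first $k$ draws. On $\mathcal G_{k+n}$, the pathwise bounds in the proofs of Lemma 1 and Theorem 1 hold. Hence $\chi_k=(E\{\|e(k)\|^21_{\mathcal G_k}\})^{1/2}$ satisfies

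$$\chi_{k+n}\le(\tfrac12+\omega_k')\chi_k+\omega_k',$$

and tends to zero. ■

*Proof of Theorem 3.* Put $\bar\pi=\min_j\bar\pi_j$, $w_i=\bar\pi/\bar\pi_i\le1$ and $r=Ge$. We use a weighted form of the Lyapunov function from [4], [10]:

$$V(e)=e^TGe+\sum_iw_ie_i^2.$$

An unperturbed step adds $d=\theta(e_i-r_i)-e_i$ to $e_i$. The new value $V'$ satisfies

$$V'-V=2dr_i+d^2+w_i(2de_i+d^2).$$

If $i\in\mathcal S$, then $d=-r_i$ and

$$V'-V=-2w_ie_ir_i-(1-w_i)r_i^2.$$

If $i\notin\mathcal S$, then $w_i=1$ and

$$V'-V=-2e_ir_i-2\theta(1-\theta)(e_i-r_i)^2.$$

In both cases $V'-V\le-2w_ie_ir_i$, whatever $\theta$ is. Since $\|e\|\|r\|\le\sqrt\kappa\,e^TGe$, averaging over the next draw gives

$$E\{V'-V\mid\text{past}\}\le-2\bar\pi\big(e^Tr-\eta\|e\|\|r\|\big)\le-2\bar\pi(1-\eta\sqrt\kappa)\,e^TGe.$$

The last expression is at most a fixed negative multiple of $V(e)$. Apply Lemma 1 with $n=1$ and the norm $\sqrt V$. ■

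## Appendix B. Proofs of divergence

*Proof of Theorem 2.* We use the construction in Section IV-A. Implied constants may depend on $R$ and $\delta$, and $m$ is assumed large.

*i) The covariance.* The forms (8) are the rows of $I-aZ$, where

$$Z(p,q,v,f,w)=(q,\;0,\;p\mathbf 1/\sqrt m,\;Uv,\;0).$$

The matrix $Z$ is nilpotent, has zero diagonal and norm one, and $Z^TZ$ is diagonal. Therefore

$$N\Phi^\infty=I+a^2Z^TZ-a(Z+Z^T)$$

is positive definite, with diagonal entries at least one. It follows that $\epsilon\le2a$. Since $m>\frac1{32}\sqrt{(1-\delta)N/R}$, this proves (5).

*ii) Individual steps.* At time $t$, each form in (8) has occurred $n$ or $n+1$ times, where $n=\lfloor t/N\rfloor$. Denote the counts for the first four types by $n_p,n_q,n_j',n_i''$. Let $\tilde v$ be $v$ with entry $j$ set to zero. The unpenalized steps are

$$q\leftarrow\frac{an_pp}{n_q+a^2n_p},\qquad p\leftarrow\frac{an_pq+a\sum_jn_j'v_j/\sqrt m}{n_p+a^2\sum_jn_j'/m},\qquad f_i\leftarrow a(Uv)_i,$$

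$$v_j\leftarrow\frac{an_j'p/\sqrt m+a\sum_in_i''U_{ij}\,(f-aU\tilde v)_i}{n_j'+a^2\sum_in_i''/m}. \tag{19}$$

Before instant $mN$ we have $v=f=0$, and $p,q$ stay positive because $n_p\ge1$. Afterwards $n\ge m$, and all the denominators above are at most $2n$.

We show by induction that $p,q>0$ and $v\ge0$ at all times. While this holds, the steps on $q$ and $p$ give

$$q_{\rm new}\ge\frac a2p,\qquad p_{\rm new}\ge\frac a2\Big(q+\frac{\mathbf 1^Tv}{\sqrt m}\Big). \tag{20}$$

A step on $v_j$ with infinite weight gives zero. It remains to consider a step on $v_j$ with zero weight.

Let $v^\circ$ be the value of $v$ at the start of the stage, and put $s=\mathbf 1^Tv^\circ$. No fault occurred during the visits to $f$, so they produced

$$f_i=a(Uv^\circ)_i\,1_{U_{ij}>0}.$$

Since $\{U_{ij}\}_+=\frac12(U_{ij}+m^{-1/2})$, this vector satisfies

$$\sum_iU_{ij}f_i=\frac a2\Big(v_j^\circ+\frac s{\sqrt m}\Big)\ge\frac{as}{2\sqrt m}.$$

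Faults in the current instant can zero at most $R$ entries of $f$, each changing this sum by at most $as/m$. They may also zero entries of $\tilde v$. In all cases,

$$\sum_iU_{ij}(U\tilde v)_i=\tilde v_j=0,\qquad\|f-aU\tilde v\|\le2a\|v^\circ\|\le2as.$$

Writing $n_i''=n+(n_i''-n)$ and using Cauchy–Schwarz for the second part, we obtain

$$\sum_in_i''U_{ij}(f-aU\tilde v)_i\ge nas\Big(\frac1{2\sqrt m}-\frac Rm\Big)-2as\ge\frac{nas}{4\sqrt m}.$$

Since $a^2=36/\sqrt m$, relation (19) gives

$$v_{j,\rm new}\ge\frac{ap}{2\sqrt m}+\frac{4s}m. \tag{21}$$

This also covers repeated draws of $v_j$ in the same instant, and completes the induction.

*iii) Growth in a cycle.* Put $\zeta=\min(p,q)$, and let $\zeta_0$ be its value at the start of a cycle. Let $Y$ and $Y_1$ be the numbers of draws of $p$ or $q$ in the cycle and in its first round, respectively. By (20), each such draw multiplies $\zeta$ by at least $a/2$. So, throughout the cycle,

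$$\zeta\ge(a/2)^Y\zeta_0. \tag{22}$$

Call the cycle *good* if each round has at most $m/8$ faults. Call an index $j$ *damaged* in a round if stage $j$ contains a fault or $v_j$ is drawn in a fault. Each round of a good cycle has at most $m/4$ damaged indices. An undamaged entry changes only in its own stage, where (21) applies.

Define

$$z_r=2^{r-1}m^{-1/2}(a/2)^{Y_1+1}\zeta_0.$$

We claim that, in a good cycle, every entry undamaged in round $r$ receives a value of at least $z_r$. For $r=1$ this follows from the first term of (21).

Assume the claim for round $r$. At least $m/2$ indices are undamaged in both rounds $r$ and $r+1$. As long as their entries are at least $z_r$, we have $s\ge mz_r/2$, so the next undamaged entry receives at least $2z_r$ by (21). By induction over the stages, these entries stay at least $z_r$ throughout round $r+1$. This proves the claim.

During the two final visits we thus have $\mathbf 1^Tv\ge mz_h/2$. By (20), every step on $p$ then gives $p\ge a\sqrt m\,z_h/4\ge z_h$. The visit to $q$ gives $q\ge a^2\sqrt m\,z_h/8\ge z_h$. Together with (22), this shows that a cycle increases $\log\zeta$ by at least

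$$Q=\begin{cases}(h-1)\log2-\log\sqrt m-(Y_1+1)\log(2/a),&\text{if it is good},\\ -Y\log(2/a),&\text{otherwise}.\end{cases}$$

*iv) The mean of $Q$.* The sequence of targets is deterministic, so the draws in different visits are independent. The number of instants in a visit is geometric, with success probability at least $1-\delta$.

Let $\nu$ count the stray draws of one visit that fall in an index set $\mathcal I$. Wald's identity gives

$$E\nu\le\frac{R|\mathcal I|}{(1-\delta)N}\le\frac{|\mathcal I|}{64m^2}.$$

Given which draws are stray, their indices are independent and uniform on the $N-1$ other coordinates. The visit length has a bounded second moment, so $E\nu^2=O(|\mathcal I|/N)$.

A round has at most $2m^2$ visits. Its number of faults therefore has mean at most $m/16$ and variance $O(m)$. By Chebyshev's inequality and a union bound, a cycle fails to be good with probability $O(h/m)$.

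The same moment bounds give $EY_1\le1$ and $EY^2=O(h^2)$, since at most $2R$ draws counted in $Y$ are not stray. By Cauchy–Schwarz,

$$E\{Y1_{\rm not\ good}\}=O(h^{3/2}m^{-1/2}).$$

As $h\ge\log^2m$ and $\log(2/a)=O(\log m)$, we conclude that

$$EQ\ge(1-o(1))\,h\log2-O(\log m)>0$$

for large $m$.

*v) Divergence.* The triples formed by $Q$, $Y$ and the duration of a cycle depend only on the draws in that cycle. They are independent, identically distributed and integrable. By the strong law of large numbers, $\log\zeta$ grows at least linearly in $t$ at the ends of the cycles, with probability one.

Also with probability one, the value of $Y$ in the $k$-th cycle is $o(k)$. Hence (22) extends the growth to all instants. Finally, $\|x^{(t)}-x^*\|\ge\zeta$. ■

*Proof of Theorem 4.* We use the construction in Section IV-B. Implied constants are now absolute.

The matrix of the forms (9) has norm $O(1)$. Solving successively for $X$, $y$ and $W$ shows that its inverse has norm $O(1/\mu)$. Its columns have squared norms $1+2\mu^2$, $1+2\mu^2$ and $2$. Hence $\kappa=O(\mu^{-2})=O(R^2/\eta^2)$.

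Nothing changes at $t=1$, since $W=y=0$. For $t\ge2$, the LS criterion is proportional to

$$(W-y)^2+b\,(y-\mu X)^2+b'\mu^2X^2,$$

with deterministic $b\in[\frac12,1]$ and $b'\in[0,1]$ depending on $t$. Every step is linear in the error, and the draws are independent. The mean error therefore evolves by the average of the three step maps.

From now on $X,W,y$ denote means. Put $u=W/(\mu X)$ and $v=y/(\mu X)$. Initially $X=2$ and $u=v=0$.

While $X>0$ and $|u|,|v|\le3$, the first step map changes $p$ by $-\mu X(u-v+O(\mu))$, and the second changes $q$ by $\mu X(u-v+O(\mu))$. The third replaces $y$ with $\theta(W+b\mu X)/(1+b)$, where $\theta=(1+\sigma)/2$. Averaging gives

$$u_{\rm new}=\frac u3+\frac{2v}3+O(\mu),\qquad v_{\rm new}=\frac{2v}3+\frac\theta3\,\frac{u+b}{1+b}+O(\mu), \tag{23}$$

$$\log(X_{\rm new}/X)=\sigma\eta\mu\,(u_{\rm new}-u)+O(\mu^2). \tag{24}$$

In particular, $X$ stays positive for small $\mu$.

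Let $d=\max(|u-\theta|,\frac54|v-\theta|)$. Since $b\ge\frac12$, within a phase (23) implies

$$d_{\rm new}\le\tfrac{17}{18}d+O(\mu).$$

A phase has at least 50 steps, and $(17/18)^{50}<1/10$. For small $\mu$, a phase that starts with $d\le3/2$ thus keeps this bound, and ends with $d\le1/4$. Switching $\theta$ increases $d$ by at most $5/4$. By induction, these bounds hold in every phase, and they ensure $|u|,|v|\le3$.

In each phase, $u$ therefore moves from within $1/4$ of $1-\theta$ to within $1/4$ of $\theta$. Its total change, multiplied by $\sigma$, is at least $1/2$. Summing (24) over the $50R$ steps shows that $\log X$ increases by at least

$$\eta\mu/2-O(R\mu^2)\ge\eta\mu/4,$$

provided that $c'$ is small enough. The variation of $\log X$ inside a phase is bounded. Hence $X$ grows exponentially, and so does $\|Ex^{(t)}-x^*\|\ge X/\sqrt2$. ■
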